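# The Analytics of Exact Satisficing

Claude

*Autonomous unpublished manuscript*

A satisficer with a target for her expected reward wants to avoid a shortfall and, when the reward is a form of consumption, a surplus too. We study how closely a decision computed from data can meet such targets, with the reward averaged over the data and over any lottery used to pick the decision. We allow $I$ agents with bounded rewards and any finite decision set. The targets must remain attainable when each is moved up or down by a known margin $\Delta$. From independent samples of an unknown distribution, a sequential rule that adapts the agents' aspirations meets every target *exactly*, and its sample size has an exponential tail. With a fixed sample size, $O(\Delta^{-2}[\log M+\log(2I)\log(\Delta/\delta)])$ samples bring every shortfall and surplus below $\delta\le\Delta/64$, where $M$ counts the distinct reward functions. For one agent and small $\Delta$, this is optimal up to a constant factor. We extend the fixed-sample guarantee to linear regression with decision-dependent factors of small leverage. The deviation is exponentially small for Gaussian residuals. For sub-Gaussian residuals of unknown distribution, it is stretched-exponentially small if rewards are Lipschitz and decisions can absorb small shifts in the outcome, as in the newsvendor problem. The last condition cannot be dropped: a newsvendor who must order whole units faces a polynomial lower bound.

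*Key words*: Satisficing, target attainment, prescriptive analytics, aspiration adaptation, Bernoulli factory

## 1. Introduction

A manager who commits to a target is judged by the distance between what she promised and what she delivers. Simon (1955) described such a decision maker as one whose aspiration rises and falls with experience. Long et al. (2023) turned satisficing into an optimization model for ambiguous risks. Sim et al. (2021) added linear regression, controllable factors, and several agents with their own targets. They point out that a surplus may also be unwelcome, and they compare methods by the out-of-sample deviation from the target, averaged over simulated instances. Their theorems concern feasibility and reformulation, and do not say how small this deviation can be made. Meeting the target in sample is not enough, because of the optimizer's curse (Smith and Winkler 2006), while aiming higher trades the shortfall for a surplus.

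The two-sided guarantees that we know for general rewards shrink polynomially with the sample size $S$. Li et al. (2024, 2026) give confidence and generalization bounds for robust satisficing. Conformal risk control places one monotone risk within $O(1/S)$ of its target on average, under a continuity condition (Angelopoulos et al. 2024). Without monotonicity, Angelopoulos (2026) obtains errors of order $1/S$ under stability assumptions, including for several risks, and Aldirawi et al. (2026) bound the excess risk on a grid of $M$ decisions by order $\sqrt{\log M/S}$. These results do not use our margin condition. Rules based on approachability meet several targets in the long run (Blackwell 1956, Zhong et al. 2018).

Exactness has been studied in two other settings. Dima et al. (2024) meet vector aspirations in expectation when the model is known. Bernoulli factories sample from a prescribed function of unknown means (Keane and O'Brien 1994, Nacu and Peres 2005, Dughmi et al. 2021, Paes Leme and Schneider 2022). They already give an exact rule for one agent who mixes two decisions known to lie on opposite sides of her target. In general there is no formula for the required mixture, and the decisions that enter it must also be learned.

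In this paper, we show that exact satisficing needs about as much data as rough maximizing. A maximizer needs order $\Delta^{-2}\log M$ samples, in the worst case, to come within $\Delta$ of the best of $M$ decisions. With an expected sample size of the same order, any number of satisficers whose targets have margin $\Delta$ can all have zero deviation. No convexity, monotonicity or stability is required. If the sample size is capped, the deviation decays exponentially, and we prove matching lower bounds for one agent.

We then treat the regression model of Sim et al. (2021). Neither residual ambiguity alone nor estimation uncertainty under Gaussian residuals prevents exponential accuracy. Their combination can. We show that a small randomization of the decision restores superpolynomial accuracy in a class of adaptive linear problems, and that no rule can do so when a newsvendor's order is indivisible.

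**Notation.** We write $[S]=\{1,\dots,S\}$ and $\bar y=(1,y^\top)^\top$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. For $I$ agents we put $\ell=\log_2(2I)$. The letters $c,C$ denote positive constants, universal unless stated otherwise. We have not tried to optimize constants.

## 2. The satisficers' model

A decision $a=(x,y)$ belongs to a finite set $\mathcal A$. Its component $y\in\mathcal Y\subset\mathbb R^L$ collects the factors, which may be observed or chosen. The uncertain outcome is
$$\tilde z=W^*\bar y+\tilde\epsilon\in\mathbb R^N,$$
where the matrix $W^*$ and the distribution of the zero-mean residual $\tilde\epsilon$ are unknown. The history consists of factors $v_s$ and outcomes $r_s=W^*\bar v_s+\epsilon_s$, where the $\epsilon_s$ are independent copies of $\tilde\epsilon$.

Agent $i\in[I]$ has a measurable reward $f_i(x,z)$ and a target $\tau_i$. Rewards lie in $[0,1]$ unless stated otherwise. The vector of true expected rewards is
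$$g(a)=\mathbb E\big[f(x,W^*\bar y+\tilde\epsilon)\big].$$
Let $M$ be the number of distinct triples $(i,y,f_i(x,\cdot))$, so that $I\le M\le I|\mathcal A|$. In resource allocation, where each agent cares about her own bundle, $M$ can be far smaller than $|\mathcal A|$. A *plan* is a probability distribution $\mu$ on decisions, and functions of decisions extend linearly to plans.

**Definition 1 (Target deviation).** A *rule* maps the data and auxiliary randomness to a plan $\hat\mu$. Its *target deviation* is $\|\mathbb E[g(\hat\mu)]-\tau\|_\infty$. The rule is *exact* if its deviation is zero.

The expectation is over the data and the auxiliary randomness, as in conformal risk control. The deviation thus measures the systematic shortfall or surplus that remains when a procedure is used repeatedly. Corollary 1 below also controls the error on a single data set.

**Definition 2 (Margin).** The targets have *margin* $\Delta>0$ if, for every $\sigma\in\{-1,1\}^I$, some plan on $\mathcal A$ satisfies $g(\mu)=\tau+\Delta\sigma$.

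For one agent, this says $\min_ag(a)+\Delta\le\tau\le\max_ag(a)-\Delta$. If each agent's reward can be withheld, it suffices that every $\tau_i\ge\Delta$ and that some plan gives every agent at least $\tau_i+\Delta$. Rules know $\Delta$, but not the plans in the definition. A continuous decision set may be replaced by any finite subset that retains a margin, so discretization costs margin but adds no deviation.

## 3. Exact satisficing under risk ambiguity

### Adapting the aspirations

Our rule proceeds in rounds $t=0,1,\dots$ and keeps a vector of aspirations $\tau+\Delta q_t/2$, starting from $q_0=0$. Fix $R\ge\Delta$ and put
$$\kappa=\frac{\Delta^2}{1400R^2\ell}.$$
Round $t$ has three steps.

1. Let $\sigma_t$ be the vector of signs of $q_t$, with $\operatorname{sign}0=1$. Choose a plan $\mu_t$ that aims at the rewards $\tau+\Delta\sigma_t$.
2. Put $o_t=\kappa\min_i(1-q_{t,i}^2)$. With probability $p_t=o_t/(1+o_t)$, stop and implement $\mu_t$.
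3. Otherwise, use fresh data to form an estimate $X_t$ of $g(\mu_t)-\tau$ with $\|X_t\|_\infty\le R$, and set
$$q_{t+1}=q_t+o_t\,(q_t-2X_t/\Delta).$$

The update is equivalent to
$$\tfrac\Delta2q_t=p_tX_t+(1-p_t)\tfrac\Delta2q_{t+1}.\tag{1}$$
The current aspiration is therefore the average of the estimated reward from stopping and the aspiration carried forward. Such accounting is familiar from promised utilities (Abreu et al. 1990) and aspiration propagation (Dima et al. 2024), and steering against accumulated error goes back to Blackwell (1956). Here the account is kept with noisy estimates. The stopping probability is chosen so that noise never pushes an aspiration out of reach, yet the rule stops quickly.

For the analysis, we run the recursion regardless of the stopping coins. Let $\mathcal F_t$ be the information, other than those coins, available when $\mu_t$ is chosen. Define the survival probability, the bias and the steering error by
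$$w_t=\prod_{j<t}(1-p_j),\qquad b_t=g(\mu_t)-\tau-\mathbb E[X_t\mid\mathcal F_t],\qquad d_t=\big\|\mathbb E[X_t\mid\mathcal F_t]-\Delta\sigma_t\big\|_\infty .$$
The next two results hold for any choice of plans, and also conditionally on $\mathcal F_0$. Proofs not given in the text are in Appendix B.

**Proposition 1 (Termination).** *We have $\|q_t\|_\infty<1$ for all $t$, and for every $T$,*
$$\mathbb E\Big[w_T\,\mathbf 1\Big\{\sum_{t<T}d_t\le\frac{\Delta T}{64}\Big\}\Big]\le2e^{-\kappa T/16}.$$

**Proposition 2 (Accounting identity).** *If the rule is forced to stop in round $T$ at the latest, its plan satisfies*
$$\mathbb E[g(\hat\mu)]-\tau=\sum_{t<T}\mathbb E[w_tp_tb_t]+\mathbb E\Big[w_T\Big(g(\mu_T)-\tau-\tfrac\Delta2q_T\Big)\Big].\tag{2}$$

*Proof.* Given the data, $\mu_t$ is implemented with probability $w_tp_t$ for $t<T$, and $\mu_T$ with probability $w_T$. Since $w_tp_t$ is $\mathcal F_t$-measurable,
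$$\mathbb E[w_tp_t(g(\mu_t)-\tau)]=\mathbb E[w_tp_t(b_t+X_t)].$$
Multiplying (1) by $w_t$ and summing gives $\sum_{t<T}w_tp_tX_t=-\frac\Delta2w_Tq_T$. Substitution proves (2). $\square$

### Attaining the targets

A *scenario* is a random table $Y:\mathcal A\to[0,1]^I$ with mean $g$. Without factors, each observation gives the scenario $Y_s(a)=f(x,r_s)$. Observations also give scenarios if decisions are policies and today's factor is drawn from the same distribution as the historical ones.

Given independent, identically distributed scenarios, let $\hat g_t$ be the average of the first $t$, with $\hat g_0=0$, and let $e_t=\max_a\|\hat g_t(a)-g(a)\|_\infty$. Let $D\ge1$ be any number such that
$$\mathbb E[e_t]\le\sqrt{D/t}\qquad\forall t\ge1.$$
Hoeffding's maximal inequality allows $D=\log(2M)$ for tables with $M$ distinct entries, and structure in the rewards may allow less. We run the rule with $R=1$ and
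$$\mu_t\in\arg\min_\mu\|\hat g_t(\mu)-\tau-\Delta\sigma_t\|_\infty,\qquad X_t=Y_{t+1}(\mu_t)-\tau.\tag{3}$$
Each plan solves a linear program with one column per decision. Any measurable choice of minimizer is allowed, so ties may be broken by the dissatisfaction measure of Sim et al. (2021).

**Theorem 1 (Exact attainment).** *Suppose the scenarios are independent and identically distributed and the targets have margin $\Delta$. Let $S\ge2^{20}D/\Delta^2$.*

*(a) The rule (3) stops almost surely and satisfies $\mathbb E[g(\hat\mu)]=\tau$. It uses $S$ or more scenarios with probability at most $3\exp(-2^{-16}S\Delta^2/\ell)$.*

*(b) If it is forced to stop after $S$ scenarios, its target deviation is at most $4\Delta\exp(-2^{-17}S\Delta^2/\ell)$.*

In particular, the expected sample size of the exact rule is $O((D+\ell)/\Delta^2)$, which is $O(\Delta^{-2}\log M)$ for tables with $M$ distinct entries. The next result shows that both the threshold and the exponent have the right order, and that a known margin is needed.

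**Theorem 2 (Limits of attainment).** *Consider one agent and no factors.*

*(a) Let $\Delta\le1/6$. There is a problem with two decisions in which every rule using $S$ samples has deviation at least $\frac{\Delta}{21}e^{-722S\Delta^2}$ under some distribution with margin $\Delta$.*

*(b) Let $M\ge2$, $S\ge\log M$ and $\Delta\le\frac1{32}\sqrt{\log M/S}$. There is a problem with $M$ decisions in which every rule using $S$ samples has deviation at least $\frac1{128}\sqrt{\log M/S}$ under some distribution with margin $\Delta$.*

*(c) There is a problem with two decisions in which no almost surely terminating rule is exact under all distributions with a positive margin.*

For $\Delta\le1/64$ and $\delta\le\Delta/64$, apply (b) with $S=\lfloor\log M/(32\Delta)^2\rfloor$ and combine it with (a) and Theorem 1. The worst-case number of samples that one agent needs for deviation $\delta$, over problems with at most $M$ decisions, is then
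$$\Theta\Big(\frac{\log M+\log(\Delta/\delta)}{\Delta^2}\Big).$$
For many agents, we do not know whether the factor $\ell$ in Theorem 1 is necessary.

### Maximizing subject to targets

Suppose the decision maker has her own reward in $[0,1]$, with expectation $g_0$. Include it in the scenarios and in the definition of $D$, and put $Z^*=\max\{g_0(\mu):g(\mu)=\tau\}$. Running the rule with a smaller margin controls her loss and the error on the realized data set.

**Corollary 1.** *Suppose the scenarios are independent and identically distributed and the targets have margin $\Delta$. Let $\delta\in(0,1/2]$ and*
$$\Delta'=C\sqrt{\frac{D+\ell\log(1/\delta)}{S}},$$
*with $C$ sufficiently large. If $\Delta'\le\Delta$, some rule using $S$ scenarios has target deviation at most $\delta$ and, with probability at least $1-\delta$, satisfies*
$$\|g(\hat\mu)-\tau\|_\infty\le2\Delta',\qquad g_0(\hat\mu)\ge Z^*-2\Delta'/\Delta.$$

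## 4. Exact satisficing under estimation uncertainty

When today's factor differs from the historical ones, the data no longer give scenarios directly, because fitted residuals carry estimation error (see Mammen 1996). Exactness is still possible if there is no limit on the data. The proof adapts the successive corrections of Keane and O'Brien (1994).

**Proposition 3.** *Suppose the historical factors are drawn independently of each other and of the residuals, from a known distribution not supported on a hyperplane. Suppose $\mathbb E\|\tilde\epsilon\|^2$ has a known bound, the rewards are Lipschitz in $z$, and the targets have margin $\Delta$. Then there is an almost surely terminating exact rule.*

This result makes no claim about sample size. We now fix a history of length $S$ with nonrandom factors and an invertible matrix $G=\sum_s\bar v_s\bar v_s^\top$. The *leverage* of a factor is
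$$h(y)=\bar y^\top G^{-1}\bar y.$$
The historical leverages average $(L+1)/S$. The factors in $\mathcal Y$ may lie outside the range of the history.

### Gaussian residuals

A Gaussian estimate can be split into independent, noisier copies (see Neufeld et al. 2024). We use the fitted residuals as the source of noise, so the covariance need not be known.

**Theorem 3 (Attainment under Gaussian residuals).** *Let $h=\max_{y\in\mathcal Y}h(y)$, let $k$ be the dimension of the span of $\{\bar y:y\in\mathcal Y\}$, and put*
$$m=\Big\lfloor\min\Big\{\frac1h,\ \frac{S-L-1}{k+1}\Big\}\Big\rfloor.$$

*(a) Suppose the residuals are Gaussian with unknown covariance and the targets have margin $\Delta$. If $m\ge2^{20}\log(2M)/\Delta^2$, some rule has deviation at most $4\Delta\exp(-2^{-17}m\Delta^2/\ell)$.*

*(b) For every design, factor $y$ and $\Delta\le1/10$, there is a problem with one agent, two decisions, $\mathcal Y=\{y\}$ and standard Gaussian residuals in which every rule has deviation at least $c\Delta\exp(-C\Delta^2/h(y))$ for some $W^*$ with margin $\Delta$.*

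Since $h\ge1/S$, we have $m\ge\lfloor1/(4h)\rfloor$ when $\mathcal Y$ is a singleton and $S\ge2(L+1)$. For one agent, the two exponents then agree up to a constant.

## 5. Linear adaptive satisficing problem

We now let the residual distribution be ambiguous as well. We use the following property of the decisions.

**Definition 3 (Absorption).** The decisions *absorb shifts of size $\Delta$* if, for every $(x,y)\in\mathcal A$, there are a matrix $B$ and feasible decisions $(x^u,y)$, measurable in $u$, such that
$$f(x^u,z)=f(x,z-u)+Bu\qquad\forall z\in\mathbb R^N,\ \|u\|\le\Delta.$$
These decisions need not belong to $\mathcal A$.

Consider adaptive linear problems with right-hand-side uncertainty,
$$f_i(x,z)=c_i^\top x+\max_\psi\{\pi_i^\top\psi:A_ix+B_i\psi\le\beta_i+H_iz\},$$
whose values are finite for all $z$. They are Lipschitz in $z$. Suppose $H_i=A_iP+B_iQ_i$ for some matrices $P,Q_i$. Replacing $\psi$ by $\psi+Q_iu$ gives
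$$f_i(x+Pu,z)=f_i(x,z-u)+(c_i^\top P+\pi_i^\top Q_i)u.$$
Absorption then holds whenever $x+Pu$ remains feasible. This covers problems in which the recourse depends only on the mismatch $x-z$, as well as the multi-item newsvendor problem.

**Assumption 1.** *Each reward is $1$-Lipschitz in $z\in\mathbb R^N$, $g(a)\in[0,1]^I$ for all $a\in\mathcal A$, and $\mathbb E\exp(\|\tilde\epsilon\|^2/9)\le2$.*

The rewards themselves need not be bounded here. The residual distribution may be skewed or discrete.

**Theorem 4 (Attainment under estimator uncertainty and residual ambiguity).** *Suppose Assumption 1 holds, the targets have margin $\Delta$, and the decisions absorb shifts of size $\Delta$. Let $\bar h$ be the largest leverage among $\mathcal Y$ and the historical factors. For $\delta\in(0,1)$, put $\Lambda=\lceil\log_2(8SM/\delta)\rceil$. There is $c_N>0$, depending only on $N$, such that if*
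$$\bar h\,\Lambda^5\le c_N\Delta^2,$$
*then some rule, knowing neither $W^*$ nor the residual distribution, has target deviation at most $\delta$.*

For fixed $N$ and leverages of order $(L+1)/S$, a history of length $O((L+1)\Delta^{-2}\Lambda^5)$ suffices. The accuracy $\delta$ enters only through its logarithm. We do not claim that the fifth power is sharp. Theorems 3(a) and 4 both need small leverage, so they do not cover a history only a few times longer than the number of factors. In Appendix A, we show that absorption cannot be removed from Theorem 4.

## A. An application in a newsvendor problem

A retailer has a target for expected sales. We measure the order $x$ and the demand $z$ from a reference level, and take
$$f(x,z)=\tfrac12+\min\{x,z\},\qquad \mathcal A=\{0,1\}\times\{0\},\qquad \tau=\tfrac14.$$
Today's factor is thus $y=0$. Call a coefficient matrix and a residual distribution an *eligible instance* if Assumption 1 holds and the target has margin $1/8$. Since $f(x+u,z)=f(x,z-u)+u$, a divisible product absorbs shifts.

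**Theorem 5 (The price of indivisibility).** *Let $\log S\le L\le S/4$, and draw the historical factors independently from the standard Gaussian distribution. With probability tending to one as $S\to\infty$, the resulting design has both of the following properties.*

*(a) If orders within $1/8$ of $0$ or $1$ are allowed, some rule has deviation at most $32S\cdot2^{-c(S/L)^{1/5}}$ on every eligible instance.*

*(b) If the order must be $0$ or $1$, every rule has deviation at least $c(L/S)^{3/2}/\log S$ on some eligible instance.*

For $L$ of order $\sqrt S$, the two bounds are $\exp(-cS^{1/10})$ and $cS^{-3/4}/\log S$. Estimation error hides fine oscillations of the residual density, and these oscillations move the expected sales at both whole-unit orders in the same direction. A lottery over whole units cannot cancel them, whereas a small continuous perturbation of the order averages them out.

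## B. Proof of results

### Proof of Proposition 1

Fix a round, drop its index, and use primes for the next round. Expectations are conditional on $\mathcal F_t$. Put $\rho=R/\Delta\ge1$, $u_i=1-q_i^2$ and $u=\min_iu_i$, and assume inductively that $u>0$. The increments $\xi_i=q_i'-q_i$ satisfy
$$|\xi_i|\le3\rho\kappa u,\qquad \mathbb E[q_i\xi_i]\le\kappa u\,(2d/\Delta-|q_i|).$$
The second bound uses $q_i^2\le|q_i|$ and $q_i\mathbb E[X_i]\ge\Delta|q_i|-d$.

Write $u_i'=u_i(1-\zeta_i)$, where $\zeta_i=(2q_i\xi_i+\xi_i^2)/u_i$. Then
$$|\zeta_i|\le9\rho\kappa u/u_i\le1/(6\ell).$$
Hence $u_i'>0$, which proves the first claim.

For $|\zeta|\le1/(6\ell)$, Taylor's theorem gives $(1-\zeta)^{-\ell}\le1+\ell\zeta+2\ell^2\zeta^2$. Since $(9+162\ell)\rho^2\kappa\le171/1400<1/8$, we obtain
$$\mathbb E[(u_i')^{-\ell}]\le u_i^{-\ell}\Big[1+\ell\kappa\frac u{u_i}\Big(\frac18+\frac{4d}\Delta-2|q_i|\Big)\Big].$$

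Let $\Phi=\sum_iu_i^{-\ell}$. Agents with $u_i>2u$ contribute at most $I(2u)^{-\ell}=u^{-\ell}/2\le\Phi/2$ to this sum. If $u\le3/8$, every other agent has $u/u_i\ge1/2$ and $|q_i|\ge1/2$. Therefore
$$\mathbb E[\Phi']\le\Phi\Big[1+\ell\kappa\Big(\frac18+\frac{4d}\Delta-\frac14\mathbf 1\{u\le3/8\}\Big)\Big].$$
If $u>3/8$, then $1-p=1/(1+\kappa u)\le e^{-\kappa/4}$. In both cases, Jensen's inequality yields
$$\mathbb E\big[(1-p)(\Phi')^{1/\ell}\big]\le\Phi^{1/\ell}\exp(-\kappa/8+4\kappa d/\Delta).$$
Consequently,
$$w_t\,\Phi_t^{1/\ell}\exp\Big(\frac{\kappa t}8-\frac{4\kappa}\Delta\sum_{j<t}d_j\Big)$$
is a nonnegative supermartingale that starts at $I^{1/\ell}\le2$. On the event in the statement, its value at time $T$ is at least $w_Te^{\kappa T/16}$. $\square$

### Proof of Theorem 1

By the margin, the minimum in (3) is at most $e_t$. Hence $b_t=0$ and
$$d_t=\|g(\mu_t)-\tau-\Delta\sigma_t\|_\infty\le2e_t.$$

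The sum $\sum_{t<S}e_t$ has mean at most $1+2\sqrt{DS}\le\Delta S/256$. Changing scenario $j$ changes this sum by at most $c_j=\sum_{t=j}^{S-1}1/t$, and
$$\sum_jc_j^2=\sum_{1\le t,t'<S}\frac1{\max\{t,t'\}}\le2S.$$
By the inequality of McDiarmid (1989), the sum exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_jc_j^2)$. Thus
$$\mathbb P\Big[\sum_{t<S}e_t>\frac{\Delta S}{128}\Big]\le\exp(-2^{-16}S\Delta^2).$$
Proposition 1 now gives $\mathbb E[w_S]\le3\exp(-2^{-16}S\Delta^2/\ell)$. This expectation is the probability of using at least $S$ scenarios. The rule therefore stops almost surely, and letting $T\to\infty$ in (2) proves exactness by bounded convergence.

For (b), the Efron–Stein inequality gives $\mathbb E[e_S^2]\le(D+1)/S\le\Delta^2/16$. By (2), the Cauchy–Schwarz inequality and $w_S^2\le w_S$, the deviation is at most
$$\mathbb E\big[w_S(3\Delta/2+2e_S)\big]\le2\Delta\sqrt{\mathbb E[w_S]}\le4\Delta\exp(-2^{-17}S\Delta^2/\ell).\qquad\square$$

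### Proof of Theorem 2

(a) We use analytic continuation, which Nacu and Peres (2005) connect with fast simulation. Let $\tau=1/2$. The first decision has a Bernoulli reward with mean $1/2+\alpha$, and the second has the constant reward $1/2-\Delta$. The margin holds for $\alpha\in[\Delta,3\Delta]$.

The probability $\pi(\alpha)$ of choosing the first decision is a polynomial. For complex $\alpha$,
$$|\pi(\alpha)|\le\big(|\tfrac12+\alpha|+|\tfrac12-\alpha|\big)^S\le(1+4|\alpha|^2)^{S/2}\le e^{2S|\alpha|^2}.$$
The signed deviation is $\Psi(\alpha)=(\alpha+\Delta)\pi(\alpha)-\Delta$. Let $\delta$ be the maximum of $|\Psi|$ on $[\Delta,3\Delta]$. Substitute $\alpha=2\Delta+\Delta(\omega+1/\omega)/2$, and put $\omega_0=3+\sqrt8$.

- On $|\omega|=1$, we have $|\Psi|\le\delta$.
- At $\omega=-\omega_0$, we have $\alpha=-\Delta$ and $|\Psi|=\Delta$.
- On $|\omega|=\omega_0^2$, we have $|\alpha|\le19\Delta$ and $|\Psi|\le21\Delta e^{722S\Delta^2}$.

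Hadamard's three-circle theorem gives $\Delta^2\le21\delta\Delta e^{722S\Delta^2}$.

(b) Put $\eta=\frac18\sqrt{\log M/S}\ge4\Delta$ and $\tau=1/2+\eta$. Under $\mathbb Q$, the $M$ rewards are independent fair Bernoulli variables. Under $\mathbb P_j$, reward $j$ has mean $\tau+\Delta$ instead, so the margin holds. The likelihood ratio of $S$ samples has second moment
$$\big(1+4(\eta+\Delta)^2\big)^S\le M^{1/8}$$
under $\mathbb Q$. Some decision $j$ is chosen with probability at most $1/M$ under $\mathbb Q$. By the Cauchy–Schwarz inequality, it is chosen with probability at most $M^{-7/16}\le3/4$ under $\mathbb P_j$. The shortfall is then at least $\eta/4-3\Delta/4\ge\eta/16$.

(c) Take two independent Bernoulli rewards and $\tau=1/2$. A rule that terminates when the means are $(1/4,3/4)$ has a finite data string on which it stops and chooses some decision $j$ with positive probability. The probability of this event is positive and continuous in the means on $(0,1)^2$. Give decision $j$ mean $1/4$ and the other decision mean $1/2+\varepsilon$. Exactness requires choosing $j$ with probability $\varepsilon/(1/4+\varepsilon)$. Letting $\varepsilon\downarrow0$ gives a contradiction. $\square$

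### Proof of Corollary 1

Estimate $g$ and $g_0$ from the first $\lceil S/2\rceil$ scenarios. By McDiarmid's inequality, all estimates are within $\Delta'/128$ of their means with probability at least $1-\delta/2$. Call this event $E$.

Run the rule on the remaining $T=\lfloor S/2\rfloor$ scenarios, with $R=1$ and with $\Delta'$ in place of $\Delta$. Let $\mu_t$ maximize the estimate of $g_0$ among plans whose estimated rewards are within $\Delta'/128$ of $\tau+\Delta'\sigma_t$. If there is no such plan, choose arbitrarily.

Mix a plan attaining $Z^*$ with a plan attaining $\tau+\Delta\sigma_t$, giving the latter weight $\Delta'/\Delta$. On $E$, this mixture is feasible. Hence, on $E$, every round has
$$d_t\le\Delta'/64,\qquad g_0(\mu_t)\ge Z^*-\Delta'/\Delta-\Delta'/64.$$
This proves the two bounds on $\hat\mu$. On $E$, Propositions 1 and 2 bound the deviation, conditionally on the first half of the data, by
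$$4\Delta'\exp\big(-T\Delta'^2/(22400\ell)\big)\le\delta/2.$$
The complement of $E$ contributes at most $\delta/2$. $\square$

### Proof of Proposition 3

From $n$ observations with least squares estimate $\hat W$, form the table
$$\hat g(a)=\frac1n\sum_sf\big(x,r_s+\hat W(\bar y-\bar v_s)\big),$$
clipped to $[0,1]^I$. Set it to zero if $G$ is singular. Given a nonsingular design, each entry has expected absolute error at most a known constant times $\sqrt{h(y)}+\sqrt{(L+1)/n}$. Almost surely, $G$ is eventually invertible and $h(y)\to0$. Hence $\mathbb E\max_a\|\hat g(a)-g(a)\|_\infty\to0$, uniformly over the model.

We construct fixed-sample rules $\hat\mu_1,\hat\mu_2,\dots$ for which
$$\varrho_k=\sum_{j\le k}2^{-j}\big(\mathbb E[g(\hat\mu_j)]-\tau\big)\quad\text{satisfies}\quad\|\varrho_k\|_\infty\le2^{-k-1}\Delta.$$
This holds for $\varrho_0=0$. Given the first $k$ rules, the vector $\tau'=\tau-2^{k+1}\varrho_k$ is attainable by the margin. Run those rules on sufficiently many independent samples and evaluate their plans with a sufficiently accurate table. This gives an estimate $\hat\tau'$ with $\mathbb E\|\hat\tau'-\tau'\|_\infty\le\Delta/8$, uniformly over the model.

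Take a table $\hat g$ with expected maximum error at most $\Delta/8$, and let $\hat\mu_{k+1}$ minimize $\|\hat g(\mu)-\hat\tau'\|_\infty$. Then $\mathbb E\|g(\hat\mu_{k+1})-\tau'\|_\infty\le\Delta/2$. Since $\varrho_{k+1}=2^{-k-1}(\mathbb E[g(\hat\mu_{k+1})]-\tau')$, the induction is complete. Using $\hat\mu_k$ with probability $2^{-k}$ gives an exact rule. $\square$

### Proof of Theorem 3

(a) The least squares error $(\hat W-W^*)\bar y$ is a weighted sum of the residuals. The weight vectors have squared norms $h(y)$ and span a $k$-dimensional subspace of the column space of the design. Let $c(y)\in\mathbb R^k$ be their coordinates in an orthonormal basis. Then
$$\hat W\bar y=W^*\bar y+\Xi c(y),$$
where $\Xi$ has $k$ independent columns distributed as $\tilde\epsilon$.

Projecting the outcomes on an orthonormal basis of the complement of the column space gives $S-L-1$ observable independent copies of $\tilde\epsilon$, independent of $\Xi$. Arrange $m(k+1)$ of them into $N\times k$ matrices $\Xi_1,\dots,\Xi_m$ and vectors $\xi_1,\dots,\xi_m$. With $\bar\Xi=m^{-1}\sum_j\Xi_j$, define
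$$z_j(y)=\hat W\bar y+\sqrt m\,(\Xi_j-\bar\Xi)c(y)+\sqrt{1-mh(y)}\;\xi_j.$$
The jointly Gaussian matrices $\Xi+\sqrt m(\Xi_j-\bar\Xi)$ are uncorrelated, and each is distributed as $\sqrt m\,\Xi$. The functions $z_j(\cdot)$ are therefore independent and identically distributed, and $z_j(y)$ has the distribution of $W^*\bar y+\tilde\epsilon$. Apply Theorem 1(b) to the $m$ scenarios $Y_j(a)=f(x,z_j(y))$.

(b) Let $\tau=1/2$, and take the rewards $(1+\sin z)/2$ and $1/2-\Delta$. For $W^*=\theta\,\bar y^\top G^{-1}/h(y)$, the first has mean $1/2+\alpha(\theta)$, where $\alpha(\theta)=e^{-1/2}\sin(\theta)/2$. Choose $\theta_0\in(0,4\Delta]$ with $\alpha(\theta_0)=\Delta$. The margin holds on $[\theta_0,3\theta_0]$.

The mean of the data is $\theta$ times a vector of squared norm $1/h(y)$. The probability $\pi(\theta)$ of choosing the first decision thus extends to an entire function with $|\pi(\theta)|\le\exp(|\theta|^2/(2h(y)))$. The signed deviation $(\alpha(\theta)+\Delta)\pi(\theta)-\Delta$ equals $-\Delta$ at $-\theta_0$, and has modulus at most $C\Delta\exp(C\Delta^2/h(y))$ for $|\theta|\le19\theta_0$. Repeat the three-circle argument of Theorem 2(a) with $\theta=2\theta_0+\theta_0(\omega+1/\omega)/2$. $\square$

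### Proof of Theorem 4

Constants in this proof may depend on $N$. Put $\eta=c_1\Delta/\sqrt\Lambda$. We choose $c_1$ small first, and then $c_N$ small. We run the rule with $R=2\Delta$ and force it to stop in round $T=\lceil16\Lambda/\kappa\rceil\le C\Lambda^2$.

*Step 1: Smoothing through the decision.* Let $\xi$ be standard Gaussian in $\mathbb R^N$. Put $f^\eta(x,z)=\mathbb E[f(x,z-\eta\xi)]$, and let $g^\eta$ be the corresponding expected reward. Then $\|g^\eta(a)-g(a)\|_\infty\le\eta\sqrt N$.

Whenever a plan selects $(x,y)$, we implement $(x^u,y)$ with $u=\eta\xi\,\mathbf 1\{\|\eta\xi\|\le\Delta\}$. Let $\tilde g$ be the resulting expected reward. Since $\mathbb E[u]=0$, absorption gives $\|\tilde g(a)-g(a)\|_\infty\le\eta\sqrt N$ and
$$\|\tilde g(a)-g^\eta(a)\|_\infty\le\Delta\,\mathbb E\big[(\|\eta\xi\|/\Delta)^\Lambda\big]\le2^{-\Lambda}.\tag{4}$$

For a component $\varphi=f_i^\eta(x,\cdot)$ and $j\ge1$, the $j$th derivative has operator norm
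$$\|\nabla^j\varphi\|\le\eta^{1-j}\sqrt{j!}.\tag{5}$$
Indeed, along a unit direction, Gaussian integration by parts expresses this derivative as $\eta^{1-j}$ times the expectation of a function bounded by one, multiplied by the Hermite polynomial of degree $j-1$. That polynomial has second moment $(j-1)!$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach 1938), which gives (5).

*Step 2: Partitioning the history.* Let $K=(T+1)(\Lambda+2)\le C\Lambda^3$. We use the matrix Chernoff bound (Tropp 2012): if independent positive semidefinite $n\times n$ matrices have norms at most $\bar h$ and their sum has mean $\lambda$ times the identity, then the least eigenvalue of the sum is below $\lambda/2$ with probability at most $ne^{-\lambda/(8\bar h)}$.

Assign the samples independently and uniformly to $K$ blocks, and apply this bound to the matrices $G^{-1/2}\bar v_s\bar v_s^\top G^{-1/2}$ in each block. The hypothesis gives $K(L+1)e^{-1/(8K\bar h)}<1$. We can therefore fix a partition, depending only on the design, in which every block's Gram matrix dominates $G/(2K)$. Comparing the top left entries shows that every block has at least $S/(2K)\ge1/(2K\bar h)$ samples.

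Put $\nu^2=8K\bar h$. For the least squares estimate $\hat W$ of any block, $(\hat W-W^*)(\bar y-\bar v_s)$ is a weighted sum of independent residuals whose squared weights sum to at most $\nu^2$. It has mean zero and, by Assumption 1,
$$\big\|(\hat W-W^*)(\bar y-\bar v_s)\big\|_{L^p}\le C\nu\sqrt p\qquad\forall p\ge1.\tag{6}$$
Moreover, $\nu\sqrt\Lambda/\eta\le C\sqrt{c_N}/c_1$ is as small as we wish.

*Step 3: Nearly unbiased tables.* We use Taylor expansion with sample splitting, as in Koltchinskii and Li (2023). Divide the blocks into $T+1$ groups of $\Lambda+2$. In each group, compute estimates $\hat W^{(0)},\dots,\hat W^{(\Lambda)}$ from separate blocks. For a sample $s$ in the remaining block, put
$$z_s=W^*\bar y+\epsilon_s,\qquad z_s^{(j)}=r_s+\hat W^{(j)}(\bar y-\bar v_s),$$
so that (6) bounds $z_s^{(j)}-z_s$. For $\varphi=f_i^\eta(x,\cdot)$, define
$$U_s=\sum_{j=0}^\Lambda\frac1{j!}\nabla^j\varphi(z_s^{(0)})\big[z_s^{(1)}-z_s^{(0)},\dots,z_s^{(j)}-z_s^{(0)}\big].$$
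The group's table has as its entry for $(a,i)$ the average of $U_s$ over the remaining block.

Given $r_s$ and $\hat W^{(0)}$, the arguments in brackets are independent with mean $z_s-z_s^{(0)}$. The conditional mean of $U_s$ is thus the Taylor polynomial of $\varphi$ at $z_s^{(0)}$, evaluated at $z_s$. By (5), (6) and $j^j\le e^jj!$, the remainder satisfies
$$|\mathbb E[U_s]-g_i^\eta(a)|\le\eta(C\nu/\eta)^{\Lambda+1}\le2^{-\Lambda}.\tag{7}$$

By Hölder's inequality, the term of order $j\ge1$ in $U_s$ has $L^\Lambda$ norm at most
$$\frac{\eta^{1-j}}{\sqrt{j!}}\big(C\nu\sqrt{\Lambda j}\big)^j\le\eta\,4^{-j}.$$
Together with (6) for the term of order zero, this gives $\|U_s-\varphi(z_s)\|_{L^\Lambda}\le\eta$. The variables $\varphi(z_s)-g_i^\eta(a)$ are independent, centered and sub-Gaussian, so their average has $L^\Lambda$ norm at most $C\nu\sqrt\Lambda\le\eta$.

We have obtained independent tables $Y_0,\dots,Y_T$, each with at most $M\le2^\Lambda$ distinct entries. Their errors $e_t=\max_a\|Y_t(a)-g(a)\|_\infty$ satisfy
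$$\|e_t\|_{L^\Lambda}\le2\eta M^{1/\Lambda}+\eta\sqrt N\le\Delta/1024.\tag{8}$$

*Step 4: Adapting the aspirations.* Let $\mu_t$ minimize $\|Y_0(\mu)-\tau-\Delta\sigma_t\|_\infty$, and let $X_t$ be $Y_{t+1}(\mu_t)-\tau$ clipped to $[-2\Delta,2\Delta]^I$. By (8), the event $e_0\le\Delta/512$ fails with probability at most $2^{-\Lambda}$. Condition on a table $Y_0$ for which it holds. Then
$$\|g(\mu_t)-\tau-\Delta\sigma_t\|_\infty\le\Delta/256,\qquad d_t\le\Delta/256+\mathbb E[e_{t+1}]\le\Delta/64.$$
Proposition 1 gives $\mathbb E[w_T\mid Y_0]\le2\cdot2^{-\Lambda}$.

Clipping changes the estimate by at most $e_{t+1}\mathbf 1\{e_{t+1}>\Delta/2\}$, whose mean is at most $2^{-\Lambda}$ by (8). With (4) and (7), the bias relative to the implemented reward $\tilde g$ satisfies $\|b_t\|_\infty\le3\cdot2^{-\Lambda}$. Also,
$$\|\tilde g(\mu_T)-\tau-\Delta q_T/2\|_\infty\le2\Delta\le1.$$
Proposition 2, applied to $\tilde g$, bounds the conditional deviation by $5\cdot2^{-\Lambda}$. The excluded tables $Y_0$ contribute at most $2\cdot2^{-\Lambda}$. The total is below $\delta$. $\square$

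### Proof of Theorem 5

Let $V$ be the $S\times L$ matrix of factors. By standard Gaussian bounds, with probability tending to one, $\|V\|^2\le9S$, $\max_s\|v_s\|^2\le CL$, and the centered Gram matrix has least eigenvalue at least $cS$. On this event $\bar h\le CL/S$. Part (a) is trivial if its bound is at least one, and otherwise follows from Theorem 4 with $M=2$.

*Two residual distributions.* Put $\lambda^2=L/(4S)$ and $A=e^{16}$. Let $\omega$ be the least positive multiple of $2\pi$ with $\omega^2\ge20AS\log S/L$. With $\gamma$ the standard Gaussian density, consider the densities
$$\gamma(\epsilon)(1\pm\lambda\cos\omega\epsilon)/Z_\pm,\qquad Z_\pm=1\pm\lambda e^{-\omega^2/2}.$$
They are symmetric and satisfy the moment condition of Assumption 1. Take the intercept to be zero. Since $y=0$, the expected rewards $g_\pm(x)$ do not depend on the slopes. As $S\to\infty$, they approach $0.101\ldots$ for $x=0$ and $0.416\ldots$ for $x=1$. All these instances are therefore eligible for large $S$.

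The function $\min\{x,\epsilon\}\gamma(\epsilon)$ is continuous and piecewise smooth, and its derivative jumps by $-\gamma(x)$ at $x$. Since $\cos\omega x=1$ for $x\in\{0,1\}$, integration by parts gives
$$\int\min\{x,\epsilon\}\gamma(\epsilon)\cos\omega\epsilon\,d\epsilon=\gamma(x)\omega^{-2}+O(\omega^{-3}).$$
Thus, for large $S$,
$$g_+(x)-g_-(x)\ge\lambda/(3\omega^2),\qquad x\in\{0,1\}.\tag{9}$$

*The data do not distinguish them.* Draw the slopes as independent centered Gaussians of variance $1/S$. Given $V$, let $\mathbb Q_\pm$ be the resulting distributions of the outcome vector $r$, and let $\mathbb Q_0$ be its distribution under standard Gaussian residuals. Then
$$\frac{d\mathbb Q_\pm}{d\mathbb Q_0}(r)=Z_\pm^{-S}\,\mathbb E_0\Big[\prod_s(1\pm\lambda\cos\omega\epsilon_s)\,\Big|\,r\Big].$$

We bound the second moment of this ratio. In the Gaussian model, let $\epsilon,\epsilon'$ be conditionally independent copies of the residual vector given $r$. They are jointly Gaussian with standard marginals and cross-covariance $(\mathrm{Id}+VV^\top/S)^{-1}$, which we write as $\mathrm{Id}-P$. Here $0\preceq P\preceq\mathrm{Id}$, and $P\succeq VV^\top/(10S)$ when $\|V\|^2\le9S$. For $n,n'\in\{-1,0,1\}^S$,
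$$\begin{aligned}\operatorname{Var}(n^\top\epsilon-n'^\top\epsilon')&=(n-n')^\top(\mathrm{Id}-P)(n-n')+n^\top Pn+n'^\top Pn'\\&\ge\tfrac14\|n-n'\|^2+\tfrac12n^\top Pn.\end{aligned}$$

Let $|n|$ count the nonzero entries of $n$, and put $\varrho=e^{-\omega^2/8}\le\min\{S^{-10},\lambda/4\}$. Expanding the cosines gives
$$1+\chi^2(\mathbb Q_\pm,\mathbb Q_0)\le Z_\pm^{-2S}\sum_{n,n'}(\lambda/2)^{|n|+|n'|}\varrho^{\|n-n'\|^2}e^{-\omega^2n^\top Pn/4}.$$
The sum over $n'$ factorizes. A coordinate with $n_s=0$ contributes at most $1+\varrho$, and any other contributes at most $\lambda/2+2\varrho\le\lambda$. The right side is therefore at most $Z_\pm^{-2S}(1+\varrho)^S(1+H)$, where
$$H=\sum_{n\ne0}(\lambda^2/2)^{|n|}\exp\big(-\omega^2\|V^\top n\|^2/(40S)\big).$$

Under the Gaussian design, $\|V^\top n\|^2/|n|$ is chi-squared with $L$ degrees of freedom. Using $1+Ax\ge A^{\min\{x,1\}}$ for $x\ge0$, and $L\ge\log S$, we obtain
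$$\mathbb E[H]\le\sum_{k\ge1}\frac{(L/4)^k}{k!}\Big(1+\frac{Ak\log S}L\Big)^{-L/2}\le\sum_{k\ge1}S^{-7k}+e^{L/4-8L}\le3S^{-7}.$$
Hence $H\le S^{-6}$ with probability at least $1-3/S$. For such designs and large $S$, both chi-squared divergences are at most $2S^{-6}$, so the total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ is at most $2S^{-3}$.

Finally, suppose a rule that orders $\hat x\in\{0,1\}$ has deviation at most $\delta$ on every eligible instance. Averaging over the slopes and using (9),
$$2\delta\ge\mathbb E_{\mathbb Q_+}[g_+(\hat x)]-\mathbb E_{\mathbb Q_-}[g_-(\hat x)]\ge\frac{\lambda}{3\omega^2}-2S^{-3}\ge\frac{c\,(L/S)^{3/2}}{\log S}.\qquad\square$$
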